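# Exact EFX Over Graphs Whose Diameter Is Large Relative to the Number of Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents occupy the vertices of a graph $G$, an allocation is $G$-EFX if no agent envies a neighbor's bundle once any single good is removed from it. We prove that a complete $G$-EFX allocation of $m$ goods exists, for arbitrary monotone valuations, on every connected graph of diameter at least $22m^{2/3}+240m^{1/3}$. A path or cycle on $n$ agents can therefore always divide on the order of $n^{3/2}$ goods, whereas the complete graph can fail with $n+5$. Our allocation leaves two prescribed distant agents empty-handed, and under that requirement the exponent $3/2$ is optimal.

For *$k$-concentrated* valuations, which include all $k$-demand valuations, we allow any number of goods. Here $G$-EFX allocations exist on all sufficiently large graphs of bounded degree, and on all connected graphs of diameter at least $8k^2(2+\ln n)$. Finally, for additive valuations over goods and chores, we prove existence on the path $P_n$ with up to order $n^{6/5}$ items.

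## 1 Introduction

Envy-freeness up to any good (EFX) is among the most demanding fairness criteria for indivisible items [6, 16]. We now know that it cannot always be met. For $n\ge3$ agents with monotone valuations, it is guaranteed when there are at most $n+4$ goods [9], and it can fail with any larger number [2]. It can also fail for additive chores [10].

Payan, Sengupta and Viswanathan [15] proposed imposing the criterion only between neighbors in a graph $G$. They proved that these $G$-EFX allocations exist on stars, on the path $P_4$, and on graphs built around a core of agents with suitably related valuations. They also found that diameter at least $4$ restores existence for lexicographic goods and chores. Their experiments suggested existence on all paths, and they raised the possibility of handling additive goods and chores on many natural graphs.

The question behind that work is whether the graph alone can supply fairness that is otherwise unattainable. Its theorems for unrestricted valuations stop at diameter $3$. On a long path, an elementary argument handles about $3n/2$ goods: alternate agents pick one good each, and the others then receive two. We show that large diameter gives much more, with no assumption on the valuations beyond monotonicity.

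### 1.1 Our Contributions

All of our existence theorems allocate every item and satisfy the exact EFX inequalities on every edge.

In Section 3, we give two operations on partial allocations. The second lets a region of the graph absorb a set of goods that has been chosen in advance.

In Section 4.1, we prove the main theorem: for monotone valuations, every connected graph of diameter at least $22m^{2/3}+240m^{1/3}$ admits a $G$-EFX allocation. We also show that the exponent cannot be improved if a prescribed endpoint of a path must receive nothing.

In Section 4.2, we drop the bound on $m$ for $k$-concentrated valuations. It then suffices that one ball of radius $2k-1$ is small compared with the whole graph. In Section 4.3, we treat additive goods and chores on paths that are long relative to the number of items.

We do not settle existence on paths when both the valuations and the number of goods are unrestricted.

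## 2 Preliminaries and Notation

There is a set $N$ of $n$ agents, an undirected graph $G=(N,E)$, and a set $M$ of $m$ goods. Agent $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\varnothing)=0$. Unless stated otherwise, valuations are *general*, meaning that they are only assumed to be monotone. We write $S-g$ for $S\setminus\{g\}$.

### 2.1 EFX

A *partial allocation* $X$ gives pairwise disjoint bundles $X_i\subseteq M$ to the agents. It is an *allocation* if it uses every good. It is *$G$-EFX* if
$$v_i(X_i)\ge v_i(X_j-g)\qquad\text{for all adjacent } i,j \text{ and all } g\in X_j .$$
Equivalently, no agent prefers a proper subset of a neighbor's bundle to her own. A violation is called *strong envy*. A bundle with at most one good is never strongly envied.

The *support* of $X$ is the set of agents with nonempty bundles. Suppose several $G$-EFX partial allocations use disjoint goods and have disjoint supports with no edges between them. Then their union is $G$-EFX, because each edge meets at most one support.

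### 2.2 Chores

In Section 4.3, $M$ consists of goods $M^+$ and chores $M^-$, and valuations are additive. Every agent values each good nonnegatively and each chore nonpositively. The condition for adjacent $i,j$ is that $v_i(X_i)\ge v_i(X_j-g)$ for every good $g\in X_j$, and $v_i(X_i-e)\ge v_i(X_j)$ for every chore $e\in X_i$.

We sketch the arguments in the main text. The appendices contain complete proofs, which use no outside results.

## 3 Two Operations on Partial Allocations

The first operation is a local version of the minimal-envied-subset rule of Chaudhury et al. [7]. Let $X$ be a $G$-EFX partial allocation, and let $S$ be a set of unallocated goods with $v_a(S)\ge v_a(X_a)$. To *offer* $S$ to agent $a$, proceed as follows.

1. Set $i\leftarrow a$ and $T\leftarrow S$.
2. While some neighbor $j$ of $i$ and some $g\in T$ satisfy $v_j(T-g)>v_j(X_j)$, set $i\leftarrow j$ and $T\leftarrow T-g$.
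3. Give $T$ to $i$. Her previous bundle becomes unallocated.

The successive values of $i$ form a walk, called the *trail*, which ends at the *recipient*. The offer is *accepted* if the loop in step 2 is never entered.

**Lemma 3.1.** *An offer preserves $G$-EFX, changes only the recipient's bundle, and does not lower her value. If it is not accepted, then the recipient strictly gains, her new bundle is a nonempty proper subset of $S$, and the trail has fewer than $|S|$ edges.*

For the second operation, fix $R\subseteq M$ and call agent $i$ *content* in $X$ if $v_i(X_i)\ge v_i(R)$.

**Lemma 3.2.** *Let $B\subseteq N$. Let $X^0,\dots,X^T$ be $G$-EFX partial allocations of $M\setminus R$, each obtained from the previous one by an offer. Suppose that*

- *in $X^0$, some agent of $B$ has an empty bundle;*
- *in $X^0$, every agent outside $B$ with a neighbor in $B$ is content;*
- *in $X^T$, every agent of $B$ is content.*

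*Then for some $t$ and some $z\in B$, replacing $X^t_z$ by $R$ gives a $G$-EFX partial allocation.*

*Proof sketch.* Agents become content one at a time. Stop just before the last agent of $B$ does so. She is willing to take $R$, and none of her neighbors envies it. ∎

## 4 Theoretical Results for EFX on Graphs

### 4.1 Graphs of Large Diameter

**Theorem 4.1.** *Suppose agents have general valuations over $m$ goods. Let $x,y$ be vertices of a connected graph $G$ with*
$$\operatorname{dist}(x,y)\ge 22\,m^{2/3}+240\,m^{1/3}.$$
*Then there is a $G$-EFX allocation, and it can be chosen so that $x$ and $y$ receive nothing.*

A *layer* is a nonempty set consisting of all vertices at a given distance from $x$. Every edge lies within a layer or joins consecutive layers. The theorem follows by applying the next lemma repeatedly, each time to the remaining goods and to fresh layers.

**Lemma 4.2.** *Let $m\ge1$ and $s=\lceil m^{1/3}\rceil$. Given $3s^2+3s+2$ consecutive layers, there is a $G$-EFX partial allocation of at least $m/5$ goods whose support lies in these layers and avoids the first and the last.*

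*Proof sketch.* We run offers on an auxiliary graph with four copies of each agent of the middle layers, and call the copies' bundles *lots*. If most goods are used, each of these agents takes her largest lot and we are done.

Otherwise, many goods remain, and no owner of a lot envies any $s^2$ of them. We restart from the empty allocation and offer lots to their owners. Trails are short on average, so a counting argument produces many separated layers in which everybody holds one of her own lots. No trail can cross such a layer. Between each consecutive pair, Lemma 3.2 places up to $s^2$ of the remaining goods. ∎

**Corollary 4.3.** *Under general valuations, $G$-EFX allocations exist on the path $P_n$ whenever $m\le(1-o(1))(n/22)^{3/2}$, and on the cycle $C_n$ whenever $m\le(1-o(1))(n/44)^{3/2}$.*

With identical unit-valued goods, a path with empty-handed endpoints can hold about $n^2/4$ goods. One might therefore expect a quadratic bound in general. The next result rules this out and shows that the exponent in Theorem 4.1, as stated, is tight.

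**Proposition 4.4.** *For all $n$ and $m$, there are general valuations on $P_n$ such that every $G$-EFX partial allocation that leaves the last agent empty-handed uses at most $2n^{3/2}+n$ goods.*

*Proof sketch.* One feature of the valuations forces every bundle to have fewer than $n$ goods. A second forces all but $\sqrt n$ bundles to have at most $\lceil\sqrt n\rceil$ goods. ∎

### 4.2 Any Number of Goods

**Definition 4.5.** A general valuation $v$ is *$k$-concentrated* if every $S\subseteq M$ has a subset $Y$ with $|Y|\le k$ and $v(Y)\ge v(S\setminus Y)$.

Every *$k$-demand* valuation, in which a bundle is worth as much as its best subset of at most $k$ goods, is $k$-concentrated. So is every additive valuation whose item values at least halve every $k$ places in the agent's own ranking. Lexicographic valuations over goods are $1$-concentrated. Concentration alone does not guarantee EFX, since the three-agent counterexample of [2] is $3$-demand.

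**Theorem 4.6.** *Let $x$ be a vertex of $G$, and let $b$ be the number of vertices within distance $2k-1$ of $x$. Suppose that $n\ge 2kb(2+\ln b)$, and that the agents within distance $k$ of $x$ have $k$-concentrated valuations. The others may have general valuations. Then a $G$-EFX allocation exists, for any number of goods.*

*Proof sketch.* We draw small sets from $M$ and offer them, first at distance $k$ from $x$ and then closer to $x$, until none of these agents envies the undrawn goods. Always drawing for an agent with the fewest sets requires only $O(b\log b)$ draws. Lemma 3.2 gives all the undrawn goods to one agent. The few goods left over go singly to distant agents. ∎

**Corollary 4.7.** *Suppose all valuations are $k$-concentrated. For any number of goods, a $G$-EFX allocation exists in each of the following cases:*

1. *$G$ has maximum degree at most $\Delta$, where $\Delta\ge2$, and $n\ge4k\Delta^{2k}(1+k\ln\Delta)$;*
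2. *$G$ is connected and has diameter at least $8k^2(2+\ln n)$.*

For fixed $k$, the first case covers all sufficiently large paths, cycles, grids, bounded-degree trees and bounded-degree expanders.

### 4.3 Chores

Offers do not carry over to chores, but additivity provides a substitute.

**Lemma 4.8.** *Let $a\ge2$ be an integer. Suppose $2a+1$ agents on a path have additive valuations over at least $5a^6$ chores. Then some $G$-EFX partial allocation uses at least $a^2$ chores and gives each endpoint at most one.*

*Proof sketch.* If an interior agent finds two chores very costly, her neighbors take them and she takes many cheap ones. Otherwise, each interior agent's costs are mostly comparable. A pigeonhole argument then yields compatible bundles of sizes $1,2,\dots,a,\dots,2,1$. ∎

**Theorem 4.9.** *There is an absolute constant $C$ such that, under additive valuations over goods and chores, $P_n$ admits a $G$-EFX allocation whenever*
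$$n\ge C\left(1+|M^+|^{2/3}+|M^-|^{5/6}\right).$$

## 5 Previous Work

The closest work is that of Payan et al. [15], who introduced $G$-EFX. Their lexicographic result gives one good to each neighbor of a vertex and the remaining goods to the vertex itself, and it keeps goods and chores far apart. Lemma 3.2 can be read as a way of reaching a similar configuration for general valuations, and Theorem 4.9 borrows their separation of goods from chores. Envy restricted to a network was studied earlier for divisible goods [1, 4]. The model of Christodoulou et al. [8], in which goods are edges, is different: it restricts valuations rather than comparisons.

On complete graphs, EFX allocations exist for two agents or identical valuations [16], and for two general valuations or at most $n+3$ goods [14]. The exact threshold of $n+4$ goods is due to Cui et al. [9] and Akrami et al. [2]. For additive goods, existence is known for three distinct valuations [17] and for four agents [5]. The four-cycle was settled earlier by Li [13]. Non-existence is known for additive chores [10] and for lexicographic goods and chores [11]. We know of no earlier exact guarantee on long paths for a superlinear number of goods, even for arbitrary additive valuations.

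Several ingredients have antecedents. Besides the minimal-envied-subset rule, Chaudhury et al. [7] observe that an indifferent agent can absorb an unenvied pool of goods. Preparing more pieces than agents, so that enough survive trimming, is familiar from cake cutting [18]. Choosing a light residue class of layers is Baker's shifting technique [3]. Our termination arguments use increasing utilities, as is standard since Lipton et al. [12].

## 6 Discussion and Conclusion

Distance in a social graph can replace structural assumptions on valuations. With general valuations, a connected graph of large diameter $D$ supports exact EFX for on the order of $D^{3/2}$ goods. With concentrated valuations, large graphs of bounded degree support it for any number of goods.

These are existence results. The constants are not optimized, many agents may receive nothing, and we claim neither efficiency nor polynomial running time.

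The main remaining question is whether every path admits a $G$-EFX allocation for every $m$. Proposition 4.4 shows that a proof for general valuations must give up the prescribed empty endpoint beyond order $n^{3/2}$ goods. Beyond order $n^2$ goods it must give up empty bundles altogether, as identical unit-valued goods show.

## A Proofs from Section 3

**Proof of Lemma 3.1.** Each iteration removes a good from $T$, so the loop ends. If the offer is accepted, the recipient's value does not fall, by the assumption on $S$. Otherwise, the last iteration shows that her value strictly rises. In that case $T\ne\varnothing$, so there were at most $|S|-1$ iterations.

The recipient had no strong envy before, and therefore has none now. The stopping condition says that no neighbor strongly envies her new bundle. All other comparisons are unchanged. ∎

**Proof of Lemma 3.2.** It suffices to find $t$ and $z\in B$ such that $v_z(X^t_z)\le v_z(R)$ and all neighbors of $z$ are content in $X^t$. Giving $R$ to $z$ then does not lower her value, and no neighbor envies her.

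Values never decrease, so a content agent stays content. If all of $B$ is content in $X^0$, take $t=0$ and any $z\in B$ with an empty bundle. Otherwise, let $t+1$ be the first time at which all of $B$ is content. Only one bundle changes between times $t$ and $t+1$. Hence exactly one agent $z\in B$ is not content in $X^t$. Her neighbors, inside or outside $B$, are all content. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 4.2

Put $K=s^2$ and $W=(s+1)(s+2)$. There are $W+2K$ given layers, which we number $-K,\dots,W+K-1$. Let $A$ be the union of layers $0,\dots,W-1$.

**Step 1: lots.** Form a graph $H$ from $G$ by replacing each $i\in A$ with four copies, each having valuation $v_i$. Join all $4|A|$ copies to one another, and join each copy of $i$ to the neighbors of $i$ outside $A$. Edges with both ends outside $A$ are kept.

Start from the empty allocation on $H$. While some copy strictly prefers a set of at most $K$ unallocated goods to her bundle, offer her that set. Each offer strictly raises one value and lowers none, so the process ends.

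Let $P$ be the final set of unallocated goods. The bundles of the four copies of $i$ are the *lots owned by $i$*. We regard lots as labeled, so empty lots are counted separately. The allocation is $H$-EFX and the copies form a clique. Together with monotonicity and the stopping rule, this gives the following for every lot $Y$ with owner $i$:

- **(L1)** $v_i(Y)\ge v_i(S)$ for every proper subset $S$ of any lot.
- **(L2)** $v_i(Y)\ge v_i(R)$ for every $R\subseteq P$ with $|R|\le K$.

Suppose $|P|<m/5$. Give each agent of $A$ her largest lot, and let the other agents keep their bundles. This partial allocation is $G$-EFX, and it uses at least $(m-|P|)/4>m/5$ goods. By Lemma 3.1, its support lies within distance $K-1$ of $A$. This proves the lemma in this case.

From now on, assume $|P|\ge m/5$. We restart from the empty allocation on $G$.

**Step 2: a counting principle.** A lot is *free* if none of its goods is currently allocated. An agent becomes *settled* when she accepts an offer of one of her own lots. Initially nobody is settled. We maintain the following invariant.

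> The partial allocation is $G$-EFX. Each settled agent holds one of her own lots. Each unsettled agent holds nothing or a proper subset of a lot.

**Claim.** *Let $B\subseteq A$, and let $\mathcal L$ be a family of currently free lots owned by agents of $B$. Suppose that, for each $Y\in\mathcal L$, every walk that starts at its owner, has fewer than $|Y|$ edges, and visits no settled agent stays in $B$.*

*Repeatedly offer a free lot of $\mathcal L$ to its owner, provided she is unsettled. This process ends, preserves the invariant, and changes bundles only in $B$. If $U$ is the final set of unsettled agents of $B$, then the agents of $U$ own at most $|U|$ lots of $\mathcal L$ in total.*

*Proof.* The invariant and (L1) show that each such offer is permitted. They also show that its trail visits no settled agent. The recipient therefore lies in $B$, and Lemma 3.1 preserves the invariant. Each offer either settles an agent or strictly raises a value, so the process ends.

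Consider a lot of $\mathcal L$ whose owner is in $U$. It was free at the start and is not free at the end, so some agent of $B$ holds part of it. That agent is unsettled, because settled agents hold their own lots and lots are disjoint. No agent holds goods from two lots. These lots thus have distinct holders in $U$. ∎

**Step 3: walls.** Designate two smallest lots of each agent as *small*, and her other two as *large*. All lots together contain at most $4m/5$ goods, so the small lots contain at most $2m/5$.

A small lot $Y$ whose owner is in layer $h$ *reaches* layer $j$ if $|h-j|<|Y|$. Let $r(j)$ be the number of small lots that reach layer $j$. Since $Y$ reaches at most $2|Y|$ layers,
$$\sum_j r(j)\le 4m/5 .$$
The indices $0,\dots,W-1$ form $s+1$ residue classes modulo $s+1$, each with $s+2$ members. For some class, the sum of $r(j)$ is at most
$$\frac{4m}{5(s+1)}<\frac{4s^2}{5}.$$

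Call the layers of this class *gates*. Between consecutive gates lie $s+1$ *zones*, each consisting of $s$ layers. A small lot owned in a zone is *long* if it reaches one of the two gates of that zone. There are fewer than $4s^2/5$ long lots, so fewer than $4s/5$ zones own $s$ or more of them. Call the other zones *good*. There are more than $s/5+1$ good zones.

For each good zone $B$ in turn, apply the Claim with $\mathcal L$ the family of its small lots that are not long. These lots have not been offered before, so they are free. They reach neither gate, so the condition on walks holds. Each agent owns two small lots, and at most $s-1$ lots of the zone are long. The Claim gives
$$2|U|-(s-1)\le|U|,$$
so $|U|\le s-1$. Hence one of the $s$ layers of the zone consists entirely of settled agents. Choose one such layer and call it a *wall*.

Let $X^*$ be the partial allocation after all good zones have been processed. In $X^*$, agents in gates hold nothing, every large lot is free, and no good of $P$ is allocated.

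**Step 4: placing goods of $P$.** A *cell* is the union of the layers strictly between two consecutive walls. There are $q>s/5$ cells, and each contains a gate. We have $qK>s^3/5\ge m/5$ and $|P|\ge m/5$. We can therefore choose disjoint sets $R_B\subseteq P$, one for each cell $B$, each of size at most $K$, with total size at least $m/5$.

Fix a cell $B$. Starting from $X^*$, apply the Claim with $\mathcal L$ the family of all large lots owned in $B$. The condition on walks holds because the two walls are settled. We obtain $2|U|\le|U|$, so every agent of $B$ ends up settled.

By (L2), settled agents are content with respect to $R_B$. This sequence of offers thus meets all three hypotheses of Lemma 3.2: a gate agent starts with nothing, the walls start content, and all of $B$ ends content. We get a $G$-EFX partial allocation that agrees with $X^*$ outside $B$ and gives $R_B$ to an agent of $B$. Apart from goods that its agents held in $X^*$, the cell uses only $R_B$ and its own large lots.

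Make these modifications in all cells simultaneously. Bundles remain disjoint, and every edge meets at most one cell, so the result is $G$-EFX. It is supported in $A$ and allocates at least $m/5$ goods. ∎

### B.2 Proofs of Theorem 4.1 and Corollary 4.3

Let $m_t$ be the number of goods remaining before round $t=0,1,\dots$. While $m_t\ge1$, apply Lemma 4.2 to these goods and the next unused layers, beginning with the layer $\{x\}$. Then $m_t\le(4/5)^tm$, so every good is eventually allocated.

Writing $u=m_t^{1/3}\ge1$, round $t$ needs at most
$$3(u+1)^2+3(u+1)+2\le3u^2+17u$$
layers. The total number of layers needed is therefore at most
$$\frac{3\,m^{2/3}}{1-(4/5)^{2/3}}+\frac{17\,m^{1/3}}{1-(4/5)^{1/3}}\le22\,m^{2/3}+240\,m^{1/3}\le\operatorname{dist}(x,y).$$
So all rounds fit before the layer of $y$.

Each round leaves its first and last layer empty-handed. Thus $x$ receives nothing, and supports from different rounds are not adjacent. The union of the rounds is a $G$-EFX allocation.

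The corollary follows because $P_n$ and $C_n$ have diameters $n-1$ and $\lfloor n/2\rfloor$. ∎

### B.3 Proof of Proposition 4.4

Number the agents $1,\dots,n$ along the path, and let $M=\{1,\dots,m\}$. Put $\ell=\lceil\sqrt n\rceil$, and let $\rho_i\in\{1,\dots,\ell\}$ be congruent to $i$ modulo $\ell$. Define monotone valuations by
$$v_i(S)=\begin{cases}m+1&\text{if }|S|>n-i,\\ \max S&\text{if }\rho_i\le|S|\le n-i,\\ 0&\text{otherwise.}\end{cases}$$
Let $X$ be a $G$-EFX partial allocation with $X_n=\varnothing$.

First, $|X_i|\le n-i$ for all $i$, by downward induction. If the bound holds for $i+1$, her value is at most $m$. Were $|X_i|>n-i$, she would value $X_i-g$ at $m+1$, which is impossible.

Next, suppose $i<n$ and $\rho_i<\ell$, so that $\rho_{i+1}=\rho_i+1$. We claim that $|X_i|\le\rho_i+1\le\ell$. Otherwise, $X_i$ without its least element is worth at least $\max X_i$ to agent $i+1$. Since she has no strong envy and $|X_{i+1}|\le n-i-1$, we get
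$$|X_{i+1}|\ge\rho_i+1\qquad\text{and}\qquad\max X_{i+1}>\max X_i .$$
But then agent $i$ values $X_{i+1}$ without its least element at $\max X_{i+1}$ or more. This exceeds $v_i(X_i)=\max X_i$, a contradiction.

At most $n/\ell$ agents have $\rho_i=\ell$. Hence
$$\sum_i|X_i|\le n\ell+n^2/\ell\le2n^{3/2}+n.\qquad∎$$

### B.4 Proofs of Theorem 4.6 and Corollary 4.7

Let $B_r$ be the ball of radius $r$ around $x$. We maintain a partial allocation, initially empty, and a *stock* $Z$, initially $M$. To *draw* for $i\in B_k$, choose $Y\subseteq Z$ with $|Y|\le k$ and $v_i(Y)\ge v_i(Z\setminus Y)$, and remove $Y$ from the stock permanently. A drawn set is *free* if none of its goods is currently allocated.

For $A\subseteq B_k$, call $i\in A$ *open* if she strictly prefers every set drawn for her to her current bundle. This holds vacuously before her first draw. To *serve* $A$, repeat the following while some agent of $A$ is open.

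- If a set drawn for an open agent is free, offer it to her.
- Otherwise, draw for an open agent who has had the fewest draws.

An agent who stops being open never reopens. Every nonempty bundle lies within a single drawn set. By Lemma 3.1, its holder lies in $B_{2k-1}$. Consequently, at most $b$ drawn sets are non-free at any time.

If we draw when $j$ agents are open, then all sets drawn for them are non-free. The chosen agent has therefore had at most $b/j$ earlier draws. In particular, there are finitely many draws. Each offer strictly raises a value, so the process ends.

Order the agents of $A$ by the time at which they stop being open. Whenever we draw for the $j$-th agent from the end of this order, at least $j$ agents are open. She thus has at most $b/j+1$ draws in all. Serving $A$ therefore takes at most $b(1+\ln b)+|A|$ draws.

Serve $B_k\setminus B_{k-1}$ first, and then serve $B_{k-1}$. Let $R$ be the final stock. Once a served agent $i$ stops being open, some set $Y$ drawn for her satisfies
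$$v_i(X_i)\ge v_i(Y)\ge v_i(R),$$
so she is content. During the first run, every trail starts at distance $k$ from $x$ and has at most $k-1$ edges. Hence $x$ still holds nothing when the second run begins.

Apply Lemma 3.2 to the offers of the second run, with $B=B_{k-1}$. We obtain a $G$-EFX partial allocation that is supported in $B_{2k-1}$ and allocates all of $R$. Every unallocated good belongs to a drawn set, so the number of these goods is at most
$$k\bigl(2b(1+\ln b)+b\bigr)=kb(3+2\ln b)\le n-b .$$
Give them to distinct agents outside $B_{2k-1}$. No value falls and the new bundles are singletons, so the allocation is $G$-EFX. This proves the theorem.

For case 1 of the corollary, any $x$ has $b\le\Delta^{2k}$. For case 2, take vertices spaced $4k$ apart on a shortest path realizing the diameter. There are more than $2k(2+\ln n)$ of them, and their balls of radius $2k-1$ are disjoint. One of these balls has $b\le n/(2k(2+\ln n))$. In both cases the theorem applies. ∎

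### B.5 Proof of Lemma 4.8

Number the agents $-a,\dots,a$ and write $c_i=-v_i$. For each agent, fix a ranking of the chores by cost. An agent holding at most one chore has no strong envy toward any bundle of chores.

**Case 1.** Suppose some $z$ with $|z|<a$ finds her second costliest chore at least as costly as her $a^2$ cheapest together. Give her those $a^2$ chores, and give her two costliest chores to her two neighbors, one each. She envies neither neighbor, and everybody else holds at most one chore.

**Case 2.** Suppose there is no such agent. For $|i|<a$, let $\theta_i$ be the cost of the $a^2$-th cheapest chore of $i$. Set aside the $a^2$ cheapest chores and the costliest chore of each such agent. Every remaining chore $e$ satisfies
$$0<\theta_i\le c_i(e)<a^2\theta_i\qquad(|i|<a).$$
We set aside at most $(2a-1)(a^2+1)\le a^6$ chores. From the rest, form $4a^5$ disjoint *piles* of $a$ chores each.

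For a pile $p$, put $p_0=p$. For $0\le i\le a-2$, obtain $p_{i+1}$ from $p_i$ by deleting a chore that is cheapest for agent $i$. Define $p_{-1},\dots,p_{-(a-1)}$ symmetrically. The *$i$-class* of $p$ is $\lfloor c_i(p_i)/\theta_i\rfloor$, which takes at most $a^3$ values.

For $0\le i\le a-2$, say that pile $q$ *can follow $p$ at $i+1$* if the two piles have the same $(i+1)$-class and $c_i(q_{i+1})\ge c_i(p_{i+1})$. In that case, there is no strong envy between $i$ holding $p_i$ and $i+1$ holding $q_{i+1}$. Indeed, for $e\in p_i$ and $f\in q_{i+1}$,
$$c_i(p_i-e)\le c_i(p_{i+1})\le c_i(q_{i+1}),$$
$$c_{i+1}(q_{i+1}-f)\le c_{i+1}(q_{i+1})-\theta_{i+1}<c_{i+1}(p_{i+1})\le c_{i+1}(p_i).$$

Let $F_{a-1}$ be the family of all piles. For $i=a-2,\dots,0$, obtain $F_i$ from $F_{i+1}$ as follows. In each $(i+1)$-class, delete the $2a$ piles with the largest values of $c_i(p_{i+1})$, or the whole class if it is smaller. Every pile of $F_i$ can then be followed at $i+1$ by at least $2a$ piles of $F_{i+1}$.

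In total, at most $(a-1)\cdot a^3\cdot2a<2a^5$ piles are deleted. The symmetric construction on the negative side also deletes fewer than $2a^5$. Some pile therefore survives both constructions, and we assign it to agent $0$.

Working outward on each side, assign to each agent $i$ with $0<|i|<a$ an unused pile from the corresponding family that can follow her inner neighbor's pile. There are at least $2a$ candidates, and at most $2a-2$ piles have been used, so this is possible.

An agent $i$ assigned pile $p$ receives $p_i$, and agents $\pm a$ receive nothing. The two outermost edges have no strong envy because agents $\pm(a-1)$ hold one chore each. The number of allocated chores is $\sum_{|i|<a}(a-|i|)=a^2$. ∎

### B.6 Proof of Theorem 4.9

By Theorem 4.1, we can allocate all goods on an initial segment of $O(1+|M^+|^{2/3})$ agents whose last agent receives nothing.

While the number $m'$ of remaining chores is at least $320$, put $a=\lfloor(m'/5)^{1/6}\rfloor$ and apply Lemma 4.8 to the next $2a+1$ agents. A given value of $a$ is used at most
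$$1+\frac{5\bigl((a+1)^6-a^6\bigr)}{a^2}=O(a^3)$$
times. These segments therefore contain $\sum_{a\le|M^-|^{1/6}}O(a^4)=O(|M^-|^{5/6})$ agents in total. Fewer than $320$ chores remain, and we give them to further agents, one each. For a large enough $C$, the path has room for all of this.

Edges within a segment satisfy the EFX condition by construction. On every other edge, both agents hold no goods and at most one chore, so neither has strong envy. ∎
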